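# Tight Communication Bounds for Dynamic Model Synchronization in Piecewise Stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many messages $k$ online learners need in order to keep the variance of their models below a threshold $\Delta$ without changing the mean model. This is the task of the dynamic synchronization protocol of Kamp et al., whose known communication bound can grow like $\sqrt T$ over $T$ rounds even on stationary noise-free data. We measure the hardness $H$ of an environment by its number of stationary episodes plus, in units of $\Delta$, a cost combining the movement and squared loss of the best reference models. For protocols that keep the guarantee on every input and use point-to-point messages of any length, the optimal worst-case expected number of messages is

$$\Theta\Big(kH\Big(1+\min\Big\{\sqrt{\ln(T/H)},\ \frac{\ln(T/H)}{\ln k}\Big\}\Big)\Big),$$

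provided that $H$ lies between an absolute constant and $T$ and that the dimension is large enough. The upper bound holds for all updates that move towards a convex projection. The lower bound holds for passive aggressive classification on separable data with a small margin. In this setting, the original protocol turns out to be optimal up to a factor depending only on $k$.

## 1 Introduction

We consider distributed online learners that sample from a common, occasionally changing distribution and have to keep their models close together. Dynamic synchronization [Kamp et al., 2014a] achieves this by communicating whenever a local model has moved too far from a shared reference vector. In experiments it becomes almost silent between concept drifts, and it saves most when linear models fit the data well. Its authors ask for a theoretical characterization of this behavior. In this paper, we give a worst-case characterization and show how far any other implementation of their synchronization operator could improve on it.

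Earlier analyses charge communication to the total length of the local updates [Kamp et al., 2014b, 2016]. They do not exploit stationarity, and the resulting bound can be of order $\sqrt T$ although a single model fits all data. Later work extends the protocol to neural networks [Kamp et al., 2018] or estimates the variance by exchanging summaries in every round [Theologitis et al., 2025]. Lower bounds for distributed learning relate communication to regret or optimization error [Kanade et al., 2012, Arjevani and Shamir, 2015]. We know of none for the variance control task itself.

In this work, we show that an environment of hardness at most $H\le T$ can be handled with $O(kH\sqrt{\ln(eT/H)})$ expected messages, each carrying at most one model (Sec. 3.2). The original protocol obeys the same bound up to a factor depending on $k$. On stationary noise-free data this replaces $\sqrt T$ by $\sqrt{\ln T}$. For very many learners, long messages that forecast the reference vector do better still (Sec. 3.3).

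We then prove a matching lower bound, in high dimension, for all protocols that preserve the mean and bound the variance on every input (Sec. 4). Its core is a single stationary, linearly separable distribution. Ever rarer examples turn the mean model in about $\sqrt{\ln T}$ unpredictable directions (for fixed $k$), and each turn costs $\Omega(k)$ expected messages. A system that could observe the variance for free would synchronize only a constant number of times on this distribution. The logarithmic factor is therefore the cost of decentralized monitoring.

## 2 Preliminaries

In this section we define the class of protocols, collect properties of the update rules, and introduce our measure of hardness.

### 2.1 Distributed Online Prediction

There are $k\ge2$ **local learners** with models in $\mathbb R^n$. The **model configuration** at the start of round $t\in[T]$ is $W_t=(w_{t,1},\dots,w_{t,k})$, with $W_1=0$. The learners receive independent examples $z_{t,l}=(x_{t,l},y_{t,l})\sim\mathcal D_t$ and compute $w'_{t,l}=\varphi(w_{t,l},z_{t,l})$. A synchronization step then turns $W'_t$ into $W_{t+1}$. The **environment** $\mathcal D_1,\dots,\mathcal D_T$ is fixed in advance and unknown to the protocol. An **episode** is a maximal interval on which $\mathcal D_t$ is constant.

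We write $\overline W$ for the mean model, $\delta(W)=\frac1k\sum_l\|w_l-\overline W\|^2$ for the **variance**, and

$$d(W,v)^2=\frac1k\sum_{l=1}^k\|w_l-v\|^2=\delta(W)+\|\overline W-v\|^2 .$$

During synchronization, the learners and a coordinator may exchange point-to-point messages of any length, in any finite number of steps. A party's actions depend only on its own examples, the messages it has received, the clock, and a shared random seed. We count messages, so a broadcast costs $k$.

**Definition 1** *A protocol is **exact** with threshold $\Delta>0$ if, for every input sequence, seed, and round, $\overline{W_{t+1}}=\overline{W'_t}$ and $\delta(W_{t+1})\le\Delta$. It is **monotone** if, in addition, $\delta(W_{t+1})\le\delta(W'_t)$.*

Exactness is the partial averaging property of Kamp et al. [2014a, Def. 2] with batch size one, from which they derive their regret bound. Averaging subsets of models never increases the variance. A monotone protocol satisfies $d(W_{t+1},v)\le d(W'_t,v)$ for all $v$. Our protocols are monotone, while our lower bound assumes only exactness.

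### 2.2 Convex Update Rules

We consider update rules of the form

$$\varphi(w,z)=w+\tau_z\,(P_z(w)-w),\qquad \tau_z\in(0,1],$$

where $P_z$ is the projection onto a nonempty closed convex set. This includes all loss-proportional convex updates of Kamp et al. [2014a]. We do not assume a constant input coordinate. Define the **squared loss** and its expectation by

$$h(w,z)=\frac{\tau_z}2\|w-P_z(w)\|^2,\qquad F_t(w)=\mathbb E_{z\sim\mathcal D_t}\,h(w,z),$$

and assume $F_t(0)<\infty$. For the **passive aggressive** classification rule [Crammer et al., 2006],

$$\varphi(w,z)=w+\frac{(1-y\langle w,x\rangle)_+}{\|x\|^2}\,yx ,$$

the function $h$ is the squared hinge loss divided by $2\|x\|^2$.

For fixed $z$ put $g_w=w-\varphi(w,z)=\nabla h(w,z)$. Then $\|g_w\|^2\le2h(w,z)$, and $F_t$ is convex with 1-Lipschitz gradient $\mathbb E g_w$. Let $D=\|g_w-g_v\|^2/\tau_z$. Firm nonexpansiveness of projections gives

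$$\langle g_w-g_v,\,w-v\rangle\ge D\ge\|g_w-g_v\|^2, \tag{1}$$

and the triangle inequality gives

$$D\ge2\big(\sqrt{h(w,z)}-\sqrt{h(v,z)}\big)^2\ge\max\{h(w,z)-2h(v,z),\ h(v,z)-2h(w,z)\}. \tag{2}$$

### 2.3 Hardness of an Environment

**Definition 2** *The **hardness** of an environment with $S$ episodes is $S+\Lambda/\Delta$, where, with $u_0=0$,*

$$\Lambda=\inf_{u_1,\dots,u_T}\bigg(\sum_{t=1}^T\|u_t-u_{t-1}\|+2\Big(\sum_{t=1}^TF_t(u_t)\Big)^{1/2}\bigg)^2 .$$

In a stationary environment, $\Lambda\le2\|u\|^2+8TF(u)$ for every $u$. If $u$ has zero loss throughout, then $\Lambda\le\|u\|^2$. The usual shifting argument shows that $\Lambda$ bounds the **expected loss per learner**, $L=\mathbb E\sum_t\frac1k\sum_lF_t(w_{t,l})$.

**Lemma 3** *Every monotone protocol satisfies $L+\mathbb E\sum_t\big(\delta(W'_t)-\delta(W_{t+1})\big)\le\Lambda$.*

*Proof.* Let $p=w-P_z(w)$ and $q=v-P_z(v)$. From $\langle p,P_z(w)-P_z(v)\rangle\ge0$ we get $\langle p,w-v\rangle\ge\|p\|^2-\|p\|\|q\|$. Hence

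$$\begin{aligned}\|\varphi(w,z)-v\|^2&\le\|w-v\|^2-\tau_z\|p\|^2+2\tau_z\|p\|\|q\|\\&\le\|w-v\|^2-h(w,z)+4h(v,z).\end{aligned} \tag{3}$$

Fix $u_1,\dots,u_T$, and let $\Sigma_t\ge0$ be the contribution of the rounds before $t$ to the left side of the claim. Put

$$a_t(v)=\Big(\mathbb E\,d(W_t,v)^2+\Sigma_t+4\sum_{s\ge t}F_s(u_s)\Big)^{1/2}.$$

By (3) and Minkowski's inequality, $a_{t+1}(u_t)\le a_t(u_t)\le a_t(u_{t-1})+\|u_t-u_{t-1}\|$. Sum over $t$, using $a_1(0)=2(\sum_tF_t(u_t))^{1/2}$ and $a_{T+1}(u_T)^2\ge\Sigma_{T+1}$. □

This provides two baselines. An oracle that averages all models precisely when $\delta(W'_t)>\Delta$ does so at most $\Lambda/\Delta$ times in expectation. For the protocol that averages all models after each local violation, Kamp et al. [2014b, proof of Thm. 2] bound the number of synchronizations by

$$\Delta^{-1/2}\sum_{t,l}\|w'_{t,l}-w_{t,l}\|.$$

The expectation of this quantity is at most $k\sqrt{2TL/\Delta}$, and it can be of this order on stationary data. Take $n=T$, $y=1$, and $x=\sqrt n\,e_j$ with $j$ uniform. Then $\Lambda\le1$, but the expected passive aggressive update length in round $t$, averaged over the learners, is $n^{-1/2}(1-1/n)^{t-1}$.

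## 3 Upper Bounds

In this section, we compare the local models with a deterministic gradient descent trajectory, which we call their shadow. The learners rarely lose the shadow, and the shadow makes few large moves.

### 3.1 Shadowing by Gradient Descent

Bounding the spread of local iterates by accumulated gradient noise is standard for local SGD [Stich, 2019, Khaled et al., 2020]. We need a version that controls running maxima across adaptive synchronizations. Following the method of Burkholder [2002], we use a potential of a distance $a\ge0$ and its running maximum $c\ge0$:

$$V(a,c)=\tfrac12c^2+2\,(a-c/2)_+^2 .$$

It is nondecreasing in $a$. It equals $a^2+(a-c)^2$ for $a\ge c/2$ and is at least $2a^2$ otherwise. Thus

$$V(a,c)\ge V(a,a)=a^2,\qquad V(a,c)\ge c^2/2 . \tag{4}$$

**Lemma 4** *Fix $w,v\in\mathbb R^n$ and $c\ge0$, and let $z\sim\mathcal D_t$ and $F=F_t$. Put $w'=\varphi(w,z)$, $v'=v-\nabla F(v)$, and $c'=\max\{c,\|w'-v'\|\}$. Then*

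*(i) $\mathbb E\|w'-v'\|^2\le\|w-v\|^2+4F(w)-F(v)$,*

*(ii) $\mathbb E\|w'-v'\|^2\le\|w-v\|^2+7F(v)-F(w)/2$,*

*(iii) $\mathbb E\,V(\|w'-v'\|,c')\le V(\|w-v\|,c)+4F(w)$.*

*Proof.* Write $w'-v'=b+\zeta$ with $b=\mathbb E[\varphi(w,z)-\varphi(v,z)]$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le2F(w)$. By Jensen's inequality and (1), $\|b\|^2\le\|w-v\|^2-\mathbb ED$. Together with (2), this gives (i).

For (iii), (4) allows us to replace $c'$ by $c$. Up to a constant, $b\mapsto V(\|b\|,c)$ is twice the squared distance to a ball, so its gradient is 4-Lipschitz. Therefore

$$\mathbb EV(\|b+\zeta\|,c)\le V(\|b\|,c)+2\,\mathbb E\|\zeta\|^2,$$

and (iii) follows from $\|b\|\le\|w-v\|$.

For (ii), write $w'-v'=(w-v)-(g_w-g_v)-\zeta'$, where $\zeta'=g_v-\nabla F(v)$ is centered and $\mathbb E\|\zeta'\|^2\le2F(v)$. Using (1) and $\|g_w-g_v+\zeta'\|^2\le\frac32D+3\|\zeta'\|^2$, we obtain

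$$\mathbb E\|w'-v'\|^2\le\|w-v\|^2-\tfrac12\mathbb ED+6F(v).$$

Now apply (2). □

Suppose that the run of a monotone protocol is divided into **segments**. Each segment starts with all models equal, and whether one starts in round $t$ is determined by the earlier rounds. We define the **shadow** as follows. At the start of a segment, $v_t$ is the common model. In every round $v'_t=v_t-\nabla F_t(v_t)$, and inside a segment $v_{t+1}=v'_t$. Since $d(W_{t+1},v_{t+1})\le d(W'_t,v'_t)$, summing (i) gives

$$\mathbb E\sum_{t=1}^TF_t(v_t)\le4L . \tag{5}$$

If there are $M$ segments, of lengths $\ell_1,\dots,\ell_M$, then $1+\ln x\le x$ with $x=\ell_jK/T$ shows that, for every $K>0$,

$$\sum_{j=1}^M\ln(e\ell_j)\le K+M\ln(T/K). \tag{6}$$

We next bound the movement of the shadow. A sequence $v_0,\dots,v_\ell$ has $N$ **jumps** of size $\varepsilon$ if there are indices $a_1<b_1\le a_2<\dots<b_N\le\ell$ with $\|v_{b_j}-v_{a_j}\|\ge\varepsilon$ for all $j$.

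Part (i) below is a discrete form of a classical energy estimate [Brézis, 1973]; Gupta et al. [2021] find a related square-root logarithm for quadratics. Part (ii) combines the self-contractedness of gradient descent [Gupta et al., 2021, Böhm and Daniilidis, 2020] with a standard rank argument [Alon, 2009].

**Lemma 5** *Let $F\ge0$ be convex with 1-Lipschitz gradient. Suppose the sequence $v_0,\dots,v_\ell$ given by $v_{i+1}=v_i-\nabla F(v_i)$ has $N\ge1$ jumps of size $\varepsilon$. Then*

*(i) $N^2\varepsilon^2\le2\ln(e\ell)\sum_{i<\ell}F(v_i)$, and*

*(ii) $N\le n\,(1+8B^2/\varepsilon^2)$ if $F(u)=0$ and $\|v_0-u\|\le B$.*

*Proof.* The descent inequality $\|\nabla F(v_i)\|^2\le2(F(v_i)-F(v_{i+1}))$ implies

$$\sum_{i<\ell}(i+1)\|\nabla F(v_i)\|^2\le2\sum_{i<\ell}F(v_i).$$

Since $N\varepsilon\le\sum_{i<\ell}\|\nabla F(v_i)\|$, Cauchy–Schwarz gives (i).

The descent inequality and convexity also yield, for all $p$,

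$$\|v_{i+1}-p\|^2\le\|v_i-p\|^2-2(F(v_{i+1})-F(p)).$$

Hence all iterates are within $B$ of $u$, and $i\mapsto\|v_i-v_s\|$ is nonincreasing for $i\le s$. Put $y_i=v_{b_i}-v_{a_i}$ and $\pi_i(p)=\|v_{a_i}-p\|^2-\|v_{b_i}-p\|^2$. For $s\ge a_j$, the numbers $\pi_i(v_s)$ with $i<j$ are nonnegative and sum to at most $4B^2$. Because $2\langle y_i,y_j\rangle=\pi_i(v_{b_j})-\pi_i(v_{a_j})$, we get, for each $j$,

$$\sum_{i<j}|\langle y_i,y_j\rangle|\le4B^2 .$$

The Gram matrix of the unit vectors $y_i/\|y_i\|$ has trace $N$ and rank at most $n$. Its squared Frobenius norm is thus at least $N^2/n$, and by the last display it is at most $N+8NB^2/\varepsilon^2$. □

### 3.2 Fixed Reference Vectors

An **epoch** ends with a full synchronization, which sets all models to their mean, or with round $T$. The following definition captures protocols that wait for their models to move.

**Definition 6** *A monotone protocol is **$\eta$-patient** if the following holds in each epoch, with $r$ the common initial model. The protocol changes no model and performs no full synchronization until a round $t$ in which*

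$$\frac1k\sum_{l=1}^k\max_{s\le t}\|w'_{s,l}-r\|^2\ge\eta , \tag{7}$$

*where $s$ ranges over the rounds of the epoch.*

**Theorem 7** *Let $N$ be the number of epochs of an $\eta$-patient protocol in an environment with $S$ episodes. If $S+L/\eta\le K\le T$, then*

$$\mathbb EN\le192\,K\sqrt{\ln(eT/K)} .$$

*If $S=1$ and $F(u)=0$, then also $\mathbb EN=O\big(n\,(1+\|u\|^2/\eta)^2\big)$.*

*Proof.* We construct the segments together with running maxima. If round $t$ starts a segment or $W_t\ne W'_{t-1}$, set $c_{t,l}=\|w_{t,l}-v_t\|$. Otherwise set $c_{t,l}=c'_{t-1,l}$. In both cases let $c'_{t,l}=\max\{c_{t,l},\|w'_{t,l}-v'_t\|\}$.

Let $V_t$ and $V'_t$ be the averages over $l$ of $V(\|w_{t,l}-v_t\|,c_{t,l})$ and $V(\|w'_{t,l}-v'_t\|,c'_{t,l})$. Call round $t$ *noisy* if $V'_t\ge\eta/32$. A segment ends with its first epoch that contains a noisy round or the last round of an episode.

We first count the segments. Always $V_{t+1}\le V'_t$: either equality holds, or the maxima are reset and (4) gives

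$$V_{t+1}=d(W_{t+1},v_{t+1})^2\le d(W'_t,v'_t)^2\le V'_t .$$

Consider one segment up to its first noisy round, or up to its end if there is none. As $V_t=0$ at its start, the increments $V'_t-V_t$ over these rounds have a nonnegative sum, which is at least $\eta/32$ if a noisy round occurs. Whether round $t$ is included is known before round $t$. By Lm. 4 (iii), the expected total of all included increments is at most $4L$. Hence the number $M$ of segments satisfies

$$\mathbb EM\le S+128L/\eta\le128K . \tag{8}$$

Now take an epoch that is not the last of its segment. Let $a$ be its first round, and $t$ its first round satisfying (7). No maximum is reset in rounds $a+1,\dots,t$. So $c'_{t,l}$ bounds both $\|r-v_a\|$ and $\|w'_{s,l}-v'_s\|$ for $a\le s\le t$. By (7), (4), and the triangle inequality,

$$\sqrt\eta\le2\sqrt{2V'_t}+\max_{a\le s\le t}\|v'_s-v_a\|\le\frac{\sqrt\eta}2+\max_{a\le s\le t}\|v'_s-v_a\| .$$

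Thus the shadow makes a jump of size $\sqrt\eta/2$ in this epoch. Within a segment, all such epochs lie in one episode. Let $A_j$ be the sum of $F_t(v_t)$ over segment $j$. Lm. 5 (i) gives

$$N\le M+\sum_{j=1}^M\sqrt{8A_j\ln(e\ell_j)/\eta}.$$

Cauchy–Schwarz, (5), (6), and (8) now yield

$$\mathbb EN\le128K+\sqrt{32K\cdot128K\ln(eT/K)},$$

which proves the first claim.

For the second claim, (3) shows that $d(W_t,u)\le\|u\|$ almost surely. Every segment therefore starts within $\|u\|$ of $u$, and by Lm. 5 (ii) it has at most $1+n(1+32\|u\|^2/\eta)$ epochs. Combine this with $\mathbb EM\le1+128L/\eta$ and $L\le\|u\|^2$. □

The original protocol is $(\Delta/k)$-patient, whatever its balancing strategy, because nothing happens before its first violation. We can reach patience $\Delta/2$ by monitoring the sum in (7) with a distributed counter. This device is taken from threshold monitoring [Keralapura et al., 2006, Cormode et al., 2011, Samoladas and Garofalakis, 2019].

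**Algorithm 1** Counting Protocol

```
At the start of an epoch:
  r ← common model;  j_l ← 0 for all l
Round t at node l:
  w_l ← φ(w_l, z_{t,l})
  j ← floor(2‖w_l − r‖² / Δ)
  if j > j_l then j_l ← j and report j_l to the coordinator
At the coordinator, in every round:
  if j_1 + ... + j_k ≥ k then
    collect all models, return their mean, start a new epoch
```

**Corollary 8** *Alg. 1 is exact. In an environment of hardness at most $H\le T$, it sends $O(kH\sqrt{\ln(eT/H)})$ messages in expectation. The original protocol performs $O(kH\sqrt{\ln(eT/H)})$ full synchronizations and sends $O(k^3H\sqrt{\ln(eT/H)})$ messages in expectation.*

*Proof.* While $\sum_lj_l<k$, we have

$$k\,\delta(W'_t)\le\sum_l\|w'_{t,l}-r\|^2<\frac\Delta2\sum_l(j_l+1)<k\Delta .$$

Once $\sum_lj_l\ge k$, condition (7) holds with $\eta=\Delta/2$. An epoch has fewer than $k$ reports before its last round and at most $k$ in that round. The synchronization takes at most $3k$ messages, so an epoch costs at most $5k$.

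In the original protocol, the violation counter allows $O(k)$ rounds with communication per epoch, each costing $O(k)$ messages. Apply Lm. 3 and Thm. 7 with $K=2H$ and $K=kH$, respectively. If $K>T$, use $N\le T$ instead. □

For example, consider a stationary environment in which some model has residual loss $F(u)=p\Delta$ with $0<p\le1$. In the long run, Alg. 1 sends $O(kp\sqrt{\ln(e/p)})$ expected messages per round. The estimate from update lengths gives only $O(k^2\sqrt p)$.

### 3.3 Forecast Reference Vectors

With many learners it pays to let the reference vector move, as in prediction-based monitoring [Giatrakos et al., 2012]. The examples pooled from $j$ rounds suffice to simulate one learner for $kj$ rounds.

Order the examples of the current epoch by round and then by learner. Let $r_j$ be the model obtained from the common initial model by applying $\varphi$ to the first $j$ of them. In rounds $j=1,k,k^2,\dots$ of the epoch, the coordinator collects the examples and sends $r_1,\dots,r_{kj}$ to every learner. The **forecasting protocol** runs Alg. 1 with $r_j$ in place of $r$ in the $j$-th round of the epoch. It is exact and monotone by the same calculation as above. Unlike Alg. 1, it uses long messages.

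**Theorem 9** *In an environment of hardness at most $H\le T$, the forecasting protocol sends $O\big(kH(1+\ln(T/H)/\ln k)\big)$ messages in expectation.*

*Proof.* Use the epochs as segments, and condition on the past at the start of one of them. Let $F$ be the expected loss in its first round, and let $v_0,v_1,\dots$ be gradient descent on $F$ from the common model. Set $c=1/1792$. Let $J\ge1$ be the least $j$ such that $\sum_{i<j}F(v_i)\ge c\Delta$ or the $j$-th round from the start of the epoch ends an episode. Under our conditioning, $J$ is deterministic.

Let $w_0=v_0,w_1,\dots,w_{J-1}$ be the models of a learner that never synchronizes. Lm. 4 (ii) gives $\mathbb E\sum_{i<J-1}F(w_i)\le14c\Delta$. Lm. 4 (iii) and (4) then give

$$\mathbb E\max_{j<J}\|w_j-v_j\|^2\le112\,c\Delta .$$

This applies to each of the $k$ learners, continued without synchronization. It also applies to $(r_j)_{j<J}$, which has the same distribution. Consequently,

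$$\mathbb E\,\frac1k\sum_l\max_{j<J}\|w_{j,l}-r_j\|^2\le448\,c\Delta=\Delta/4 .$$

The counter fires only when this average is at least $\Delta/2$. So, with probability at least $1/2$, the epoch reaches its $J$-th round. In that case it contains the end of an episode or contributes at least $c\Delta$ to the sum in (5). Hence

$$\mathbb EM\le2\big(S+4L/(c\Delta)\big)=O(H).$$

An epoch of length $\ell$ costs at most $7k+2k\ln\ell/\ln k$ messages, and (6) with $K=H$ completes the proof. □

## 4 Lower Bound

In this section we show that the better of the two protocols is optimal. Write

$$\psi_k(x)=1+\min\{\sqrt{\ln x},\ \ln x/\ln k\}\qquad(x\ge1).$$

We first prove that unpredictable movement of the mean model forces communication. We then construct stationary data that cause such movement under every exact protocol.

### 4.1 Silent Learners

The following is a cut-and-paste argument of the kind used in communication complexity [Kushilevitz and Nisan, 1997].

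**Lemma 10** *Consider two runs of an exact protocol with the same seed, whose inputs agree before an interval $I$ of rounds. If their mean models after $I$ are at distance at least $6\sqrt\Delta$, then the two runs together send more than $k/4$ messages during $I$.*

*Proof.* Otherwise there is a set $A$ of $\lfloor k/2\rfloor$ learners that neither send nor receive during $I$ in either run. Form a third input by giving the learners in $A$ their examples from the second run, and all others their examples from the first.

By induction over the communication steps, every learner in $A$ has the same view as in the second run, and every other party has the same view as in the first. Indeed, with these views no message enters or leaves $A$.

After $I$, each model therefore equals the mean of its respective run plus a deviation. The mean square of these deviations is at most $2\Delta$. Since $\sqrt\delta$ is a seminorm and $\beta=|A|/k\in[1/3,1/2]$, the resulting configuration $W$ satisfies

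$$\sqrt{\delta(W)}\ge6\sqrt\Delta\sqrt{\beta(1-\beta)}-\sqrt{2\Delta}\ge\sqrt{2\Delta}.$$

This contradicts exactness. □

### 4.2 Linearly Separable Data

We use the passive aggressive classification rule. Multiplying all inputs by a constant divides all models by that constant, so we may assume $\sqrt\Delta=1/192$.

Rotating into successive fresh coordinates is the idea behind the examples of Baillon [1978] and Hundal [2004], in which convex iterations fail to converge in norm. Here the rotation must be driven by independent samples, remain unpredictable, and survive an arbitrary exact protocol.

Divide the rounds into $S$ episodes of length at least $\lfloor T/S\rfloor$. Each episode has its own block of coordinates, with orthonormal basis $e_*,e_0,\dots,e_m$, and its own signs $\xi_1,\dots,\xi_m\in\{\pm1\}$. Put $q_0=e_0$ and, for $s\in[0,1]$,

$$q_i(s)=\cos s\;q_{i-1}+\sin s\;\xi_ie_i,\qquad a_i(s)=-\sin s\;q_{i-1}+\cos s\;\xi_ie_i,\qquad q_i=q_i(1).$$

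Thus $q_i(\cdot)$ is a unit-speed **arc** with tangent $a_i(\cdot)$. For a large absolute integer $c_0$, set

$$e^\lambda=k\,2^{c_0m},\qquad R=8\lambda\sqrt{S+T}.$$

An example is generated by drawing $U$ from the exponential distribution with rate $\lambda$. Its label is $1$, and its input is

$$x=\begin{cases}e_*+R\,a_i(s)&\text{if }U=2i+s\text{ with }i\in[m],\ s\in[0,1],\\ e_*+e_0&\text{otherwise.}\end{cases}$$

Let $u$ be the sum of the vectors $e_*$ of all blocks. It has zero hinge loss on every example, and $\|u\|^2=S$. Updates do not increase $d(\cdot,u)$, and an exact synchronization increases its square by at most $\Delta\le1$. Therefore

$$d(W_t,u)\le\sqrt{S+T}\quad\text{for all }t. \tag{9}$$

Fix an episode and number its rounds from $1$. Let $\mu_t$ be the mean model after round $t$. By mean invariance, $\mu_0$ vanishes on the block of this episode.

Put $t_i=e^{(2i+1)\lambda}$, an integer, and assume $t_m\le\lfloor T/S\rfloor$. **Window** $0$ is $[1,t_0]$, and window $i\ge1$ is $(t_{i-1},t_i]$. Let $\mathcal E$ be the event that, for $0\le i\le m$, all draws in window $i$ satisfy $U<2i+2$. On $\mathcal E$, no learner sees an example from arc $i$ before window $i$.

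**Lemma 11** *Fix an exact protocol, its seed, the signs, and the examples of the earlier episodes. With probability at least $0.9$, the event $\mathcal E$ occurs and $\langle\mu_{t_i},\xi_ie_i\rangle\ge1/64$ for all $i\in[m]$.*

*Proof.* Throughout, $C$ denotes absolute constants that do not depend on $c_0$. For large $c_0$ we have $\lambda\ge6$ and

$$\Pr(\mathcal E^c)\le(m+1)ke^{-\lambda}\le0.05.$$

We condition on $\mathcal E$. The draws remain independent, and in each window their density on the permitted range is multiplied by a factor in $[1,2]$.

*A rotating test vector.* For $t$ in window $i\ge1$, put

$$\theta_t=\max\{2/\lambda,\ \lambda^{-1}\ln t-2i\},\qquad \nu_t=e^{-\lambda(2i+\theta_t)},$$

$$\Phi_t=\langle\mu_t,q_i(\theta_t)\rangle,\qquad Y_t=\langle\mu_t,\xi_ie_i\rangle .$$

Within the analysis of window $i$, we also use this definition of $Y$ at time $t_{i-1}$. Note that $\theta_{t_i}=1$.

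Let $\omega_t$ be the angle by which the test vector advances. It is $2/\lambda$ in the first round of a window and $\theta_t-\theta_{t-1}$ afterwards. We have $\nu_t\le1/t$, with equality in every non-first round where $\omega_t>0$. Hence

$$\sum_{t\text{ in window }i}\nu_t\le2\lambda,\qquad \omega_t\le2\nu_t/\lambda\quad\text{except in first rounds}. \tag{10}$$

In window $0$ every input is $e_*+e_0$. The first round raises $\langle\mu,e_0\rangle$ by $\frac1{2k}\sum_l(1-\langle w_l,x\rangle)_+\ge\frac12$, and the later rounds do not lower it. So $\Phi_{t_0}:=\langle\mu_{t_0},q_0\rangle\ge1/2$.

Every update adds a nonnegative multiple of its input. In window $i$, the input $e_*+e_0$ and the inputs from arcs $j<i$ are orthogonal to $e_i$. They have a nonnegative inner product with $q_i(\theta)$, since

$$\langle e_0,q_i(\theta)\rangle=\cos\theta\,(\cos1)^{i-1},\qquad\langle a_j(s),q_i(\theta)\rangle=\cos\theta\,(\cos1)^{i-1-j}\sin(1-s).$$

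Inputs from arc $i$ have a positive component along $\xi_ie_i$. Thus $Y$ starts the window at $0$ and never decreases.

*One round.* Fix $t$ in window $i$, suppose $\Phi_{t-1}\ge1/4$, and drop the index $t$. For the models $w_l$ at the start of the round, define

$$\phi_l=\langle w_l,q_i(\theta)\rangle,\qquad b_l=-\langle w_l,a_i(\theta)\rangle,\qquad\beta_l=(1-\langle w_l,e_*\rangle)/R .$$

Let $\phi$ and $b$ be the averages of $\phi_l$ and $b_l$. Then

$$\Phi_{t-1}=\phi\cos\omega+b\sin\omega,\qquad 0\le Y_{t-1}=\phi\sin\theta-b\cos\theta . \tag{11}$$

It follows that $b\le\phi\tan\theta$ and $\Phi_{t-1}\le\phi(\cos\omega+\tan\theta\sin\omega)$. The last factor lies in $(0,2]$, so $\phi\ge1/8$. The **lag** $\gamma=b_+/\phi$ therefore lies in $[0,2]$, and

$$\Phi_{t-1}\le\phi\,e^{\gamma\omega}. \tag{12}$$

By the variance bound and (9), the root mean squares over $l$ of $\phi_l$, $(b_l)_+$, and $\beta_l$ are at most $2\phi$, $3\phi$, and $\phi/\lambda$, respectively.

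Suppose learner $l$ draws the point $s=\theta+\alpha$ on arc $i$. Its update has the component

$$p_l=\kappa\,(\beta_l+b_l\cos\alpha+\phi_l\sin\alpha)_+,\qquad\kappa=\frac{R^2}{1+R^2}\in[\tfrac12,1],$$

along $a_i(s)$. This changes $\phi_l$ by $-p_l\sin\alpha$. Put $Z_l=-p_l\sin\alpha$ if such a draw occurs with $\alpha\ge-2/\lambda$, and put $Z_l=0$ otherwise. All omitted changes are nonnegative, and synchronization preserves the mean. Hence

$$\Phi_t\ge\phi\,(1+\rho),\qquad\rho=\frac1{k\phi}\sum_lZ_l . \tag{13}$$

On $[-2/\lambda,1-\theta]$, the density of $\alpha$ is $\chi\nu\lambda e^{-\lambda\alpha}$ for a constant $\chi\in[1,2]$. On this interval,

$$Z_l\ge-\kappa(b_l)_+\sin\alpha\cos\alpha-|\beta_l||\alpha|-|\phi_l|\alpha^2,\qquad|Z_l|\le\big(|\beta_l|+(b_l)_++|\phi_l|\big)|\alpha| .$$

We have $-\sin\alpha\cos\alpha\ge0.9|\alpha|$ on $[-2/\lambda,0]$, and $-\sin\alpha\cos\alpha\ge-\alpha$ for $\alpha\ge0$. Thus

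$$\int_{-2/\lambda}^{1-\theta}(-\sin\alpha\cos\alpha)\,\lambda e^{-\lambda\alpha}\,d\alpha\ge\frac{0.9(e^2+1)-1}\lambda\ge\frac6\lambda .$$

The corresponding integrals of $|\alpha|$ and $\alpha^2$ are at most $C/\lambda$ and $C/\lambda^2$. Average over $l$ and use $\frac1k\sum_l(b_l)_+\ge b_+$. Conditionally on the past, this gives

$$\mathbb E\rho\ge\frac{3\gamma\nu}\lambda-\frac{C\nu}{\lambda^2},\qquad\mathbb E\rho^2\le\frac1{k\phi^2}\sum_l\mathbb EZ_l^2\le\frac{C\nu}{\lambda^2}. \tag{14}$$

*All rounds.* Set $\rho_t=\gamma_t=0$ from the first round with $\Phi_{t-1}<1/4$ onwards, and let $X_t=\rho_t-\gamma_t\omega_t$. By (10) and (14), the conditional mean of $X_t$ is at least $-C\nu_t/\lambda^2$, less a further $4/\lambda$ in first rounds. These deficits sum to at most $Cm/\lambda$. Likewise, $\sum_t\mathbb E\rho_t^2\le Cm/\lambda$, which also bounds the variance of the martingale part of $\sum_tX_t$.

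Since $m/\lambda\le1/(c_0\ln2)$, we can choose $c_0$ so large that Markov's inequality and Doob's maximal inequality give, with probability at least $0.95$,

$$\sum_t\rho_t^2\le0.01\qquad\text{and}\qquad\sum_{t\in I}X_t\ge-0.01\ \text{ for every interval }I\subseteq(t_0,t_m]. \tag{15}$$

Assume (15). Then $|\rho_t|\le0.1$. As long as $\Phi_{t-1}\ge1/4$, (12) and (13) imply

$$\ln\Phi_t\ge\ln\Phi_{t-1}+X_t-\rho_t^2 .$$

By induction, $\Phi_t\ge\frac12e^{-0.02}>\frac14$ throughout, so the process is never stopped.

*The new coordinate.* Suppose $Y_{t_i}<1/64$ for some $i$. In every round of window $i$ with $\theta_t\ge1/2$, (11) gives

$$\gamma_t\ge\tan\theta_t-\frac{Y_{t-1}}{\phi\cos\theta_t}\ge\frac12-\frac{16}{64}=\frac14 .$$

The $\omega_t$ of these rounds sum to at least $1/2$, so $\sum\gamma_t\omega_t\ge1/8$ over the window.

On the other hand, a draw from arc $i$ has $Z_l\le2p_l/\lambda$, and it raises $Y$ by $p_l\cos s/k\ge p_l/(2k)$. Hence $\rho_t\le32(Y_t-Y_{t-1})/\lambda$, and $\sum\rho_t\le1/(2\lambda)\le1/12$ over the window. Thus $\sum X_t\le-1/24$, contradicting (15).

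The total success probability is at least $0.95^2>0.9$. □

### 4.3 Matching Bounds

The two lemmas combine to charge $\Omega(k)$ messages to every arc.

**Theorem 12** *Let $k\ge2$, $1\le S\le T$, $n\ge2S$, and $\Delta>0$. For every exact protocol using passive aggressive classification updates, there is an environment with at most $S$ episodes such that*

*(i) one model $u$ with $\|u\|^2=192^2S\Delta$ has zero hinge loss throughout, and*

*(ii) the expected number of messages is $\Omega\big(k\min\{n,\ S\,\psi_k(T/S)\}\big)$, with an absolute constant.*

*Proof.* Choose all signs independently and uniformly. Fix an episode and $i\in[m]$. Couple two runs that share the seed, all draws $U$, and all signs except $\xi_i$. With probability at least $0.8$, the conclusion of Lm. 11 holds for both.

In that case their inputs agree before window $i$, and their means at its end differ by at least $2/64=6\sqrt\Delta$. By Lm. 10, together they send more than $k/4$ messages in this window. Averaging over the signs gives at least $k/10$ expected messages per window. Some fixed choice of signs therefore costs at least $Skm/10$ in total.

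The construction requires

$$S(m+2)\le n,\qquad(2m+1)(\ln k+c_0m\ln2)\le\ln\lfloor T/S\rfloor .$$

Let $Q=\min\{n/S,\psi_k(T/S)\}$. If $Q$ exceeds a sufficiently large absolute constant, both requirements hold for some integer $m=\Omega(Q)$.

Otherwise it suffices to force $\Omega(k)$ messages per episode. Use two coordinates per episode and the constant input $e_*+\xi e_0$, with one random sign $\xi$. After the first round of the episode, $\langle\mu_1,\xi e_0\rangle\ge1/2$. Lm. 10 then gives at least $k/8$ expected messages. □

The inputs above have a norm that grows with $T$, so the margin is small. Some growth is unavoidable. If $\|x\|\le R$ and $u$ has zero hinge loss, each update lowers $\|w-2u\|^2$ by at least $2/R$ times its length. Under a monotone protocol, the total update length is then at most $2kR\|u\|^2$, and the bound of Kamp et al. [2014b] is independent of $T$.

**Corollary 13** *Consider exact protocols with passive aggressive classification updates and $k\ge2$ learners. The smallest achievable worst-case expected number of messages is*

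*(i) $\Theta\big(kH\,\psi_k(T/H)\big)$ over environments of hardness at most $H$, provided that $1+192^2\le H\le T$ and $n\ge H\psi_k(T/H)$;*

*(ii) $\Theta\big(k\min\{n,\psi_k(T)\}\big)$ over stationary environments having a zero-loss model with $\|u\|^2\le\beta\Delta$, provided that $\beta\ge192^2$ and $n\ge2$.*

*The constants are absolute in (i) and depend only on $\beta$ in (ii).*

*Proof.* The upper bound in (i) follows from Cor. 8 and Thm. 9. For the lower bound, use Thm. 12 with $S=\lfloor H/(1+192^2)\rfloor$.

In (ii), the hardness is at most $1+\beta$. If $T<1+\beta$, synchronize in every round. Otherwise use Cor. 8, Thm. 9, or the second part of Thm. 7 applied to Alg. 1, whichever is best. The lower bound is Thm. 12 with $S=1$. □

In case (i), Alg. 1 is optimal whenever $\ln k\le\sqrt{\ln(eT/H)}$. By Cor. 8, the original protocol is optimal there up to a factor depending only on $k$.

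## 5 Conclusion

We characterized the worst-case message cost of exact partial averaging in terms of the number of episodes and the quality of the best reference models. For a fixed number of learners in high dimension, the cost exceeds the hardness $H$ by a factor of order $\sqrt{\ln(eT/H)}$, and local conditions around a fixed reference vector attain this rate. On stationary noise-free data in fixed dimension, their expected communication stays bounded uniformly over all distributions with a given bound on $\|u\|^2/\Delta$. No exact protocol has such a bound that is also independent of the dimension.

Our lower bound concerns the cost of guaranteeing low variance on every input. It does not cover protocols that may fail with small probability or that obtain low regret by other means. For large $H$ it uses a number of episodes proportional to $H$, so the exact joint dependence on $S$ and $\Lambda/\Delta$ remains open. It is also open whether the gain from forecasting persists when communication is counted in bits.
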